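\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\bH}{\bar{H}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Short Proof of the Bias Formula\\ for Three-way Gravity Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
We give a short, self-contained proof of the theorem of Weidner and Zylkin on the asymptotic normality and bias of the three-way Poisson pseudo-maximum likelihood (``PPML'') estimator when the number of periods is fixed. The proof writes down an explicit guess for the estimated fixed effects, confirms it by concavity, and inserts it into one first-order condition. It needs neither an approximation to the inverse Hessian of the fixed effects nor a general stochastic expansion. It also reduces the required moments of trade flows from $8+\nu$ to $2+\nu$. A lower bound on the pair effects, used implicitly in the original proof, is stated here as a hypothesis, and an example shows that it cannot simply be dropped.

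\section{Introduction}

Much applied work on trade policy combines the PPML estimator advocated by \citet{sst} with exporter-time, importer-time and pair fixed effects. In short panels, inference from these regressions rests on the main theorem of \citet[Proposition~3]{wz}, henceforth WZ.\footnote{Statements and numbering refer to the arXiv version of WZ.} With $N$ countries and a fixed number $T$ of periods, the estimator is asymptotically normal with a standard deviation of order $1/N$, and it has an explicit bias of the same order.

That theorem is much easier to state than to verify. Its proof has three layers. The first is an entry-by-entry approximation to the pseudoinverse of the $2NT\times 2NT$ expected Hessian of the fixed effects. The second is the general expansion theory of \citet[Theorems B.1 and B.3, Corollary B.2]{fw}, henceforth FW, which requires norm bounds on high-dimensional derivative arrays up to fourth order. The third evaluates the terms of the expansion along the lines of FW's Theorem~4.1.

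This paper proves the theorem without any of those results. Specifically:
\begin{enumerate}
\item A short proof: We obtain WZ's limit distribution, with the same bias and variance formulas, for any fixed $T\ge2$ and any fixed number of regressors. Zero flows, misspecified variances and arbitrary dependence within pairs are all allowed. The only results we import are two classical moment inequalities and Lyapunov's central limit theorem.
\item Fewer moments: The proof uses $2+\nu$ moments of the trade flows, where WZ assume $8+\nu$.
\item An explicit hypothesis: We assume that the pair effects are bounded below. WZ's proof uses this bound, although their list of conditions omits it. We show that the conclusion can fail without it.
\end{enumerate}

The idea is that the bias formula requires very little information about the estimated fixed effects. For each exporter and each importer, take the one-step estimate of its effect that would be available if all other parameters were known. It is enough that the vector of these guesses be within Euclidean distance $o_P(1)$ of the actual estimates, with no rate. Such a statement can be checked without solving any linear system. The guess nearly satisfies the linearized first-order conditions, so concavity places the maximizer close to it. The bias then emerges from two ordinary averages of independent terms, one over exporters and one over importers.

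The closest earlier work is WZ and FW, and we know of no other proof of the fixed-$T$ theorem. Entrywise approximations to the inverse Hessian also underlie the network results of \citet{graham} and \citet{yjfl}. More recently, \citet{cs} extend FW's approximation and expansion to panels in which three dimensions grow together, and \citet{yzclf} use FW's framework to construct bias-reducing priors. \citet{ejw} use concavity and an eigenvalue condition on the fixed effects to study two-way PPML with infinite variance, a setting in which no bias term survives in the limit.

Several of our ingredients are borrowed. Profiling out Poisson fixed effects is classical \citep{hhg,wooldridge}, and its use in this model is due to WZ. The orthogonalized regressors come from WZ and \citet{fw18}, in the spirit of \citet{cr}. Our guess is the familiar leading term in FW's expansion of the fixed effects, and our last step is essentially the one-way calculation of \citet{hn}. Trapping the maximizer of a concave function in a ball is standard; see \citet{hp} and, in growing dimension, \citet{portnoy}. So is the spectral norm bound in Lemma~\ref{lem:noise}, a version of which is used by FW. Our contribution is the observation that $o_P(1)$ Euclidean accuracy suffices and can be verified directly.

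Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. The Appendix contains the regularity conditions and complete proofs.

\section{The Gravity Model and Its Likelihood}\label{sec:model}

\subsection{Profiling Out the Pair Effects}

We observe flows $y_{ijt}\ge0$ and regressors $x_{ijt}\in\R^K$ for $t=1,\dots,T$ and for the $n:=N(N-1)$ ordered pairs $i\ne j$. The model is
\begin{equation}\label{eq:mean}
\E\, y_{ijt}=\lambda_{ijt}:=\exp\big(x_{ijt}'\beta^0+\alpha^0_{it}+\gamma^0_{jt}+\eta^0_{ij}\big).
\end{equation}
As in WZ, all probabilities are conditional on the regressors and the true fixed effects, which we therefore treat as non-random. Stacking over $t$ gives $T$-vectors $y_{ij},\alpha_i,\gamma_j$ and a $T\times K$ matrix $x_{ij}$. Sums over pairs omit $i=j$. For any array $(M_{ij})$ we write
\[
\bar M_{ij}:=\E M_{ij},\qquad M_{i+}:=\sum_j M_{ij},\qquad M_{+j}:=\sum_i M_{ij}.
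\]
The symbol $|\cdot|$ is the Euclidean norm of a vector or matrix, and $\dagger$ is the Moore--Penrose pseudoinverse.

Let $Y_{ij}:=\sum_t y_{ijt}$ and $\vartheta_{ijt}:=\lambda_{ijt}/\sum_s\lambda_{ijs}$. Taking the supremum of the Poisson log-likelihood of pair $(i,j)$ over $\eta_{ij}$ leaves, up to a term free of parameters,
\[
\ell_{ij}(z):=y_{ij}'z-Y_{ij}\log\sum_t\vartheta_{ijt}e^{z_t},
\qquad z=x_{ij}(\beta-\beta^0)+(\alpha_i-\alpha_i^0)+(\gamma_j-\gamma_j^0).
\]
The PPML estimator $\widehat\beta$ is the $\beta$-component of a maximizer of $\sum_{i,j}\ell_{ij}$, and is defined arbitrarily if there is none.

The function $\ell_{ij}$ is concave. Its derivatives at the truth are
\begin{align*}
S_{ij}&:=\nabla\ell_{ij}(0)=y_{ij}-Y_{ij}\vartheta_{ij},\\
H_{ij}&:=-\nabla^2\ell_{ij}(0)=Y_{ij}\big[\operatorname{diag}(\vartheta_{ij})-\vartheta_{ij}\vartheta_{ij}'\big],\\
G_{ij}&:=\nabla^3\ell_{ij}(0).
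\end{align*}
By \eqref{eq:mean}, $\E S_{ij}=0$. For $z\in\R^T$, we let $G_{ij}z$ denote the symmetric matrix with entries $\sum_r G_{ij,tsr}z_r$. Adding a constant to all coordinates of $z$ does not change $\ell_{ij}(z)$. Exporter and importer effects thus matter only through their projections on
\[
\V:=\Big\{z\in\R^T:\sum_t z_t=0\Big\}.
\]

\subsection{Orthogonal Coordinates}

Following WZ, let $\tx_{ij}:=x_{ij}-\alpha_i^x-\gamma_j^x$, where the $T\times K$ matrices $\alpha_i^x,\gamma_j^x$ have columns in $\V$ and minimize $\sum_{i,j}\Tr(\tx_{ij}'\bH_{ij}\tx_{ij})$. We write $\tx_{ij,k}$ for the $k$th column of $\tx_{ij}$. The normal equations are
\begin{equation}\label{eq:orth}
\sum_j\bH_{ij}\tx_{ij}=0\quad\text{for each }i,\qquad\qquad
\sum_i\bH_{ij}\tx_{ij}=0\quad\text{for each }j.
\end{equation}

Put $b:=\beta-\beta^0$, and let $a_i$ and $g_j$ be the projections on $\V$ of $\alpha_i-\alpha_i^0+\alpha_i^xb$ and $\gamma_j-\gamma_j^0+\gamma_j^xb$. The estimator then maximizes
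\[
\cL(u):=\sum_{i,j}\ell_{ij}(u_{ij}),\qquad u_{ij}:=\tx_{ij}b+a_i+g_j,
\]
over $u=(b,a,g)\in\U:=\R^K\times\V^N\times\V^N$. We equip $\U$ with the norm
\[
\|u\|^2:=N|b|^2+\sum_i|a_i|^2+\sum_j|g_j|^2 .
\]
Adding a vector of $\V$ to every $a_i$ and subtracting it from every $g_j$ changes neither $b$ nor any $u_{ij}$. We may therefore maximize over any translate of the subspace $\U_0:=\{u\in\U:\sum_j g_j=0\}$.

\section{Results for the Three-way Estimator}\label{sec:results}

The regularity conditions are collected in Assumption~\ref{ass} in the Appendix. They require independence across pairs, bounded regressors and fixed effects, $2+\nu$ moments, and no collinearity.

\subsection{Consistency}

Our guess for the maximizer is $u^*:=(0,a^*,g^*)$, where
\begin{equation}\label{eq:guess}
a_i^*:=\bH_{i+}^\dagger S_{i+},\qquad g_j^*:=\bH_{+j}^\dagger S_{+j}.
\end{equation}
Only $T\times T$ matrices are inverted here. Since $a_i^*$ depends only on the exports of country $i$, the $a_i^*$ are independent of one another. Likewise, the $g_j^*$ are independent of one another.

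\begin{proposition}\label{prop:cons}
Under Assumption~\ref{ass}, $\cL$ attains its maximum with probability approaching one, and any maximizer $\widehat u\in u^*+\U_0$ satisfies $\|\widehat u-u^*\|=o_P(1)$. In particular, $\widehat\beta$ is consistent.
\end{proposition}

\subsection{Asymptotic Bias}

Define
\[
W_N:=\frac1n\sum_{i,j}\tx_{ij}'\bH_{ij}\tx_{ij},\qquad
\Omega_N:=\frac1n\sum_{i,j}\tx_{ij}'\operatorname{Var}(S_{ij})\,\tx_{ij},
\]
and let $B_N$ and $D_N$ be the $K$-vectors with entries
\begin{align*}
B_N^k:={}&-\frac1N\sum_i\Tr\Big[\bH_{i+}^\dagger\sum_j\E\big(H_{ij}\tx_{ij,k}S_{ij}'\big)\Big]\\
&+\frac1{2N}\sum_i\Tr\Big[\Big(\sum_j\bar G_{ij}\tx_{ij,k}\Big)\bH_{i+}^\dagger\Big(\sum_j\E\big(S_{ij}S_{ij}'\big)\Big)\bH_{i+}^\dagger\Big],\\
D_N^k:={}&-\frac1N\sum_j\Tr\Big[\bH_{+j}^\dagger\sum_i\E\big(H_{ij}\tx_{ij,k}S_{ij}'\big)\Big]\\
&+\frac1{2N}\sum_j\Tr\Big[\Big(\sum_i\bar G_{ij}\tx_{ij,k}\Big)\bH_{+j}^\dagger\Big(\sum_i\E\big(S_{ij}S_{ij}'\big)\Big)\bH_{+j}^\dagger\Big].
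\end{align*}
These are the quantities in WZ's theorem, which we now state under the weaker moment condition.

\begin{proposition}\label{prop:main}
Under Assumption~\ref{ass}, as $N\to\infty$ with $T$ fixed,
\begin{equation}\label{eq:main}
\sqrt n\left(\widehat\beta-\beta^0-\frac{W_N^{-1}(B_N+D_N)}{N-1}\right)
=\frac{1}{\sqrt n}\sum_{i,j}W_N^{-1}\tx_{ij}'S_{ij}+o_P(1).
\end{equation}
The left side is asymptotically $\mathcal N(0,W_N^{-1}\Omega_NW_N^{-1})$. That is, these variance matrices are bounded, and along any subsequence on which they converge to some $\Sigma$, the left side converges in distribution to $\mathcal N(0,\Sigma)$.
\end{proposition}

To see informally why Proposition~\ref{prop:cons} is enough, consider the first-order condition for $b$. Its slope in $b$ is of order $N^2$, so errors of size $o_P(N)$ are harmless. By \eqref{eq:orth}, the fixed effects enter its linear term with coefficients that have mean zero, and the vector of these coefficients has length $O_P(N)$. They enter its quadratic term through a form of norm $O_P(N)$. Since $\|u^*\|=O_P(1)$, replacing $\widehat u$ by $u^*$ in these two places costs only $o_P(N)$.

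\subsubsection*{What if the Pair Effects Are Not Bounded Below?}

WZ's Assumption A bounds $x_{ijt}$, $\alpha^0_{it}$ and $\gamma^0_{jt}$, and its moment condition bounds $\eta^0_{ij}$ from above. The proof of their Lemma~1 also uses that $\bH_{ij}$ is positive definite on $\V$, uniformly in $i,j,N$. Because $\bH_{ij}$ is proportional to $\exp(\eta^0_{ij})$, this is equivalent to a lower bound on $\eta^0_{ij}$. The following example shows that some condition of this kind is needed.

Let $T=2$ and $K=1$, let $N$ run through the multiples of four, and set $\beta^0$, $\alpha^0$ and $\gamma^0$ to zero. Put $d:=(1,-1)'$ and $x_{ij}:=s_{ij}d$, where $s_{ij}:=(-1)^{i+j}$ if $\lceil i/2\rceil\ne\lceil j/2\rceil$ and $s_{ij}:=0$ otherwise. Pairs are independent.
\begin{itemize}
\item For $i\le N/2$, let $\eta^0_{ij}=0$, and let $y_{ij1},y_{ij2}$ be independent Poisson variables with mean one.
\item For $i>N/2$, let $\exp(\eta^0_{ij})=\delta:=N^{-3}$. Let $y_{ij}$ equal $(2,0)'$ with probability $\delta/2$, equal $(0,1)'$ with probability $\delta$, and vanish otherwise.
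\end{itemize}
Call this design I. Design II differs only in that the two coordinates of $y_{ij}$ are swapped when $i>N/2$ and $s_{ij}=-1$.

In both designs $\bH_{ij}=\exp(\eta^0_{ij})\,dd'/2$ and $G_{ij}=0$. The regressor already satisfies \eqref{eq:orth}, so $\tx_{ij}=x_{ij}$, and $W_N\to1$ and $\Omega_N\to1$. Every condition listed by WZ holds. Moreover,
\[
\E\big(H_{ij}\tx_{ij}S_{ij}'\big)=\tfrac14\,s_{ij}\,\E\big(y_{ij1}^2-y_{ij2}^2\big)\,dd'.
\]
This is zero for $i\le N/2$. For $i>N/2$ it equals $s_{ij}\delta\,dd'/4$ in design I and $|s_{ij}|\delta\,dd'/4$ in design II. Hence $D_N=O(\delta)$ in both designs, while $B_N=0$ in design I and $B_N=-(N-2)/[4(N-1)]$ in design II.

The conclusion of Proposition~\ref{prop:main} would thus give $N\widehat\beta$ the limit $\mathcal N(0,1)$ in one design and $\mathcal N(-1/4,1)$ in the other. But with probability at least $1-1/N$, all flows with $i>N/2$ vanish and the two data sets coincide. The conclusion therefore fails in at least one design.

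\section{Conclusion}\label{sec:conclusion}

The fixed-$T$ limit distribution of three-way PPML follows from one concavity argument and one Taylor expansion, and it holds with slightly more than two moments. Our argument uses independence across pairs and derivative bounds that hold globally, so it does not replace FW's theory for general dynamic panels. We have also not revisited WZ's separate results on other pseudo-likelihoods, on large $T$, or on estimated standard errors.

\appendix
\section{Appendix}

\subsection{Regularity Conditions and Notation}

\begin{assumption}\label{ass}
$T\ge2$, $K$ and $\beta^0$ are fixed, and the following hold.
\begin{itemize}
\item[(i)] The vectors $y_{ij}\in[0,\infty)^T$ are independent across ordered pairs and satisfy \eqref{eq:mean}.
\item[(ii)] For some $\nu>0$, the quantities $x_{ijt}$, $\alpha^0_{it}$, $\gamma^0_{jt}$, $\eta^0_{ij}$ and $\E\,y_{ijt}^{2+\nu}$ are bounded uniformly in $i,j,t,N$.
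\item[(iii)] The smallest eigenvalue of $W_N$ is bounded away from zero for large $N$.
\end{itemize}
\end{assumption}

This assumption is in force throughout, and $N$ is large. Put $p:=2+\nu$; we may assume $p\le4$. The letters $c$ and $C$ denote positive non-random constants that do not depend on $i,j,N$ and may change from line to line. In bounds involving a generic $u$ or $v\in\U$, the terms $O_P(\cdot)$ and $o_P(\cdot)$ do not depend on $u$ or $v$. For an array $A=(A_{ij})$ of symmetric $T\times T$ matrices, let
\[
A[u,v]:=\sum_{i,j}u_{ij}'A_{ij}v_{ij}.
\]

For independent mean-zero random vectors $\xi_1,\dots,\xi_m$ of fixed dimension, the inequalities of \citet{mz} and \citet{vbe} give, respectively,
\begin{align}
\E\Big|\sum_l\xi_l\Big|^p&\le C\,m^{p/2}\max_l\E|\xi_l|^p,\label{eq:mz}\\
\E\Big|\sum_l\xi_l\Big|^{p/2}&\le C\,m\max_l\E|\xi_l|^{p/2}.\label{eq:vbe}
\end{align}

Every derivative of $z\mapsto\log\sum_t\vartheta_{ijt}e^{z_t}$ is a fixed polynomial in the shares $\vartheta_{ijt}e^{z_t}/\sum_s\vartheta_{ijs}e^{z_s}$, which lie in $[0,1]$. Taylor's theorem therefore gives, for all $z\in\R^T$,
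\begin{align}
\big|\ell_{ij}(z)-S_{ij}'z+\tfrac12z'H_{ij}z\big|&\le CY_{ij}|z|^3,\label{eq:t0}\\
\big|\nabla\ell_{ij}(z)-S_{ij}+H_{ij}z-\tfrac12(G_{ij}z)z\big|&\le CY_{ij}|z|^3.\label{eq:t1}
\end{align}

\subsection{Three Elementary Bounds}

The first lemma involves no randomness.

\begin{lemma}\label{lem:design}
(a) $\bH_{i+}$ and $\bH_{+j}$ have range $\V$, and $|\bH_{i+}^\dagger|+|\bH_{+j}^\dagger|\le C/N$.

(b) $\bH[v,v]\ge cN\|v\|^2$ for all $v\in\U_0$.

(c) $|\tx_{ij}|\le C$.
\end{lemma}

\begin{proof}
The matrix $\bH_{ij}$ annihilates constant vectors. Since $\lambda_{ijt}\ge c$, every $z\in\V$ satisfies
\[
z'\bH_{ij}z=\sum_t\lambda_{ijt}(z_t-\vartheta_{ij}'z)^2\ge c|z|^2 .
\]
This gives (a). If $a_i,g_j\in\V$ and $\sum_jg_j=0$, then
\[
\sum_{i\ne j}|a_i+g_j|^2=N\sum_i|a_i|^2+N\sum_j|g_j|^2-\sum_i|a_i+g_i|^2 ,
\]
and so, using $|a_i+g_i|^2\le2|a_i|^2+2|g_i|^2$,
\begin{equation}\label{eq:gap}
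\sum_{i,j}(a_i+g_j)'\bH_{ij}(a_i+g_j)\ge c(N-2)\Big(\sum_i|a_i|^2+\sum_j|g_j|^2\Big).
\end{equation}
For $v=(b,a,g)$, \eqref{eq:orth} shows that $\bH[v,v]$ equals $n\,b'W_Nb$ plus the left side of \eqref{eq:gap}. This gives (b).

For (c), normalize $\sum_j\gamma_j^x=0$ and apply \eqref{eq:gap} to each column of $(\alpha^x,\gamma^x)$. A least-squares fit has no larger weighted sum of squares than the data, so the left side is at most $CN^2$. Hence $\sum_i|\alpha_i^x|^2+\sum_j|\gamma_j^x|^2\le CN$, and then $\sum_i|\alpha_i^x|+\sum_j|\gamma_j^x|\le CN$ by Cauchy--Schwarz. By \eqref{eq:orth},
\[
\alpha_i^x=\bH_{i+}^\dagger\sum_j\bH_{ij}(x_{ij}-\gamma_j^x),
\]
which is bounded in view of (a). The same argument bounds $\gamma_j^x$.
\end{proof}

Part (c) implies $\sum_{i,j}|u_{ij}|^2\le CN\|u\|^2$. It also follows that, for any uniformly bounded array $A$,
\begin{equation}\label{eq:upper}
|A[u,v]|\le CN\|u\|\|v\|,\qquad\qquad \max_{i,j}|u_{ij}|\le C\|u\|.
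\end{equation}

The second lemma lets us replace random quadratic forms by their means.

\begin{lemma}\label{lem:noise}
Let each $A_{ij}$ be $Y_{ij}$ times a non-random, uniformly bounded, symmetric matrix. Then $\big|A[u,u]-\bar A[u,u]\big|\le o_P(N)\|u\|^2$ for all $u\in\U$.
\end{lemma}

\begin{proof}
Substitute $u_{ijt}=\sum_k\tx_{ijt,k}b_k+a_{it}+g_{jt}$ and multiply out. The difference becomes a sum of $T^2(K+2)^2$ terms, each of one of the forms
\[
\sum_{i,j}\xi_{ij}r_is_i,\qquad\sum_{i,j}\xi_{ij}r_js_j,\qquad\sum_{i,j}\xi_{ij}r_is_j .
\]
Here $r$ and $s$ are among the $N$-vectors $(a_{it})_i$, $(g_{jt})_j$ and $(b_k,\dots,b_k)$, all of length at most $\|u\|$. The $N\times N$ matrix $\xi$ has zero diagonal and does not depend on $u$. Its entries are independent, with mean zero and $\E|\xi_{ij}|^p\le C$. It thus suffices to show that $\max_i|\xi_{i+}|$, $\max_j|\xi_{+j}|$ and the spectral norm of $\xi$ are $o_P(N)$.

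By \eqref{eq:mz},
\[
\E\max_i|\xi_{i+}|^p\le\sum_i\E|\xi_{i+}|^p\le CN^{1+p/2}=o(N^p),
\]
and likewise for the column sums. For the spectral norm, consider $\xi\xi'$. By Minkowski's inequality, its diagonal entries satisfy
\[
\E\max_i\Big(\sum_j\xi_{ij}^2\Big)^{p/2}\le CN^{1+p/2}=o(N^p),
\]
so the largest is $o_P(N^2)$. An off-diagonal entry $\sum_j\xi_{ij}\xi_{i'j}$ has second moment $\sum_j\E\xi_{ij}^2\,\E\xi_{i'j}^2\le CN$, so the off-diagonal part has Euclidean norm $O_P(N^{3/2})$. Hence $\xi\xi'$ has spectral norm $o_P(N^2)$.
\end{proof}

The third lemma concerns the guess \eqref{eq:guess}. Its part (b) is what separates exporters from importers.

\begin{lemma}\label{lem:guess}
(a) $\E|a_i^*|^p+\E|g_j^*|^p\le CN^{-p/2}$, and $\|u^*\|=O_P(1)$.

(b) For a non-random, uniformly bounded array $A$ and all $v=(b,a,g)\in\U$,
\[
\Big|\sum_{i,j}a_i'A_{ij}g_j^*\Big|+\Big|\sum_{i,j}g_j'A_{ij}a_i^*\Big|\le O_P(\sqrt N)\,\|v\|.
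\]

(c) $\sum_{i,j}Y_{ij}|u^*_{ij}+v_{ij}|^3\le CN\|v\|^3+o_P(N)$ for all $v\in\U$ with $\|v\|\le1$.
\end{lemma}

\begin{proof}
(a) The moment bound follows from \eqref{eq:mz} and Lemma~\ref{lem:design}(a). It implies $\E|a_i^*|^2+\E|g_j^*|^2\le C/N$, so $\E\|u^*\|^2\le C$.

(b) The $g_j^*$ are independent with mean zero, so
\[
\E\sum_i\Big|\sum_jA_{ij}g_j^*\Big|^2=\sum_{i,j}\E|A_{ij}g_j^*|^2\le CN .
\]
Cauchy--Schwarz in $i$ bounds the first term. The second is symmetric.

(c) Lemma~\ref{lem:noise} with $A_{ij}=Y_{ij}I_T$, together with \eqref{eq:upper}, gives
\[
\sum_{i,j}Y_{ij}|u_{ij}|^3\le\big(C+o_P(1)\big)N\|u\|^2\max_{i,j}|u_{ij}|\qquad\text{for all }u\in\U.
\]
For $u=v$ the right side is at most $CN\|v\|^3+o_P(N)$. For $u=u^*$ it is $o_P(N)$, because (a) gives $\E\max_i|a_i^*|^p+\E\max_j|g_j^*|^p\le CN^{1-p/2}\to0$. Finally, $|u^*_{ij}+v_{ij}|^3\le4|u^*_{ij}|^3+4|v_{ij}|^3$.
\end{proof}

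\subsection{Proof of Proposition~\ref{prop:cons}}

Let $v=(b,a,g)\in\U_0$ with $\|v\|\le1$. Expand $\cL(u^*+v)$ and $\cL(u^*)$ by \eqref{eq:t0}, bound the remainders by Lemma~\ref{lem:guess}(c), and replace $H$ by $\bH$ using Lemma~\ref{lem:noise}. This gives
\[
\cL(u^*+v)-\cL(u^*)\le\Big(\sum_{i,j}S_{ij}'v_{ij}-\bH[u^*,v]\Big)-\tfrac12\bH[v,v]+CN\|v\|^3+o_P(N).
\]
Since $S_{ij}\in\V$, the guess satisfies $\bH_{i+}a_i^*=S_{i+}$ and $\bH_{+j}g_j^*=S_{+j}$. By these identities and \eqref{eq:orth}, the term in parentheses equals
\[
b'\sum_{i,j}\tx_{ij}'S_{ij}-\sum_{i,j}a_i'\bH_{ij}g_j^*-\sum_{i,j}g_j'\bH_{ij}a_i^* .
\]
Here $|b|\le N^{-1/2}$, and $\sum_{i,j}\tx_{ij}'S_{ij}=O_P(N)$ by Chebyshev's inequality. Together with Lemma~\ref{lem:guess}(b), this shows that all three terms are $O_P(\sqrt N)$, uniformly in $v$. Lemma~\ref{lem:design}(b) now yields
\[
\cL(u^*+v)-\cL(u^*)\le N\big(-c\|v\|^2+C\|v\|^3+o_P(1)\big).
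\]

Fix any $0<\varepsilon<\min(1,c/C)$. With probability approaching one, $\cL(u^*+v)<\cL(u^*)$ for all $v\in\U_0$ with $\|v\|=\varepsilon$. By concavity, the same inequality then holds for all $v\in\U_0$ with $\|v\|\ge\varepsilon$. On this event the continuous function $\cL$ attains its maximum over $u^*+\U_0$, and hence over $\U$, and every maximizer in $u^*+\U_0$ lies within distance $\varepsilon$ of $u^*$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}

\subsubsection*{The first-order condition}

Write $\widehat u=(\widehat b,\widehat a,\widehat g)$, so that $\widehat b=\widehat\beta-\beta^0$. Fix $k$, and put $R_{ij}:=H_{ij}\tx_{ij,k}$ and $A_{ij}:=G_{ij}\tx_{ij,k}$. With probability approaching one, $\widehat u$ satisfies the first-order condition for $b_k$, namely $\sum_{i,j}\tx_{ij,k}'\nabla\ell_{ij}(\widehat u_{ij})=0$. Expand it by \eqref{eq:t1}. The remainder is $o_P(N)$ by Proposition~\ref{prop:cons} and Lemma~\ref{lem:guess}(c) with $v=\widehat u-u^*$. Thus
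\begin{equation}\label{eq:foc}
\sum_{i,j}\tx_{ij,k}'H_{ij}\tx_{ij}\,\widehat b
=\sum_{i,j}\tx_{ij,k}'S_{ij}-\sum_iR_{i+}'\widehat a_i-\sum_jR_{+j}'\widehat g_j+\tfrac12A[\widehat u,\widehat u]+o_P(N).
\end{equation}

\subsubsection*{Substituting the guess}

By \eqref{eq:orth}, $\E R_{i+}=0$. Applying \eqref{eq:mz} to the vectors $R_{ij}-\bar R_{ij}$ therefore gives $\E|R_{i+}|^p\le CN^{p/2}$. Hence $\sum_i|R_{i+}|^2=O_P(N^2)$, and
\[
\Big|\sum_iR_{i+}'(\widehat a_i-a_i^*)\Big|\le O_P(N)\,\|\widehat u-u^*\|=o_P(N).
\]
The same holds for the importers. For the quadratic term, note that $\|\widehat u\|=O_P(1)$. Then
\begin{align*}
A[\widehat u,\widehat u]&=\bar A[\widehat u,\widehat u]+o_P(N)&&\text{by Lemma~\ref{lem:noise},}\\
&=\bar A[u^*,u^*]+o_P(N)&&\text{by \eqref{eq:upper} and Proposition~\ref{prop:cons},}\\
&=\sum_ia_i^{*\prime}\bar A_{i+}a_i^*+\sum_jg_j^{*\prime}\bar A_{+j}g_j^*+o_P(N)&&\text{by Lemma~\ref{lem:guess}(b) with }v=u^*.
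\end{align*}
So the right side of \eqref{eq:foc} equals $\sum_{i,j}\tx_{ij,k}'S_{ij}+\sum_i\zeta_i+\sum_j\chi_j+o_P(N)$, where
\[
\zeta_i:=-R_{i+}'a_i^*+\tfrac12a_i^{*\prime}\bar A_{i+}a_i^*,\qquad
\chi_j:=-R_{+j}'g_j^*+\tfrac12g_j^{*\prime}\bar A_{+j}g_j^* .
\]

\subsubsection*{Averaging over countries}

Each $\zeta_i$ depends only on the exports of country $i$, so the $\zeta_i$ are independent. By Cauchy--Schwarz and Lemma~\ref{lem:guess}(a),
\[
\E|\zeta_i|^{p/2}\le C\big(\E|R_{i+}|^p\,\E|a_i^*|^p\big)^{1/2}+CN^{p/2}\,\E|a_i^*|^p\le C .
\]
By \eqref{eq:vbe}, $\sum_i(\zeta_i-\E\zeta_i)=O_P(N^{2/p})=o_P(N)$. Since pairs are independent and $\E S_{ij}=0$,
\[
\E\zeta_i=-\Tr\Big[\bH_{i+}^\dagger\sum_j\E(R_{ij}S_{ij}')\Big]
+\tfrac12\Tr\Big[\bar A_{i+}\bH_{i+}^\dagger\Big(\sum_j\E(S_{ij}S_{ij}')\Big)\bH_{i+}^\dagger\Big].
\]
Thus $\sum_i\E\zeta_i=NB_N^k$, and $B_N^k$ is bounded. In the same way, $\sum_j\chi_j=ND_N^k+o_P(N)$ with $D_N^k$ bounded.

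Chebyshev's inequality gives $n^{-1}\sum_{i,j}\tx_{ij}'H_{ij}\tx_{ij}=W_N+o_P(1)$. Stacking \eqref{eq:foc} over $k$ and dividing by $\sqrt n$, we obtain
\[
\big(W_N+o_P(1)\big)\sqrt n\;\widehat b=\frac1{\sqrt n}\sum_{i,j}\tx_{ij}'S_{ij}+\frac N{\sqrt n}(B_N+D_N)+o_P(1).
\]
The right side is $O_P(1)$, the matrices $W_N^{-1}$ are bounded, and $N/\sqrt n=\sqrt n/(N-1)$. This proves \eqref{eq:main}.

Finally, the $n$ vectors $W_N^{-1}\tx_{ij}'S_{ij}$ are independent, with mean zero and uniformly bounded moments of order $p>2$. Their average variance is $W_N^{-1}\Omega_NW_N^{-1}$, which is therefore bounded. Lyapunov's central limit theorem gives the normal limit along every subsequence on which this average converges. \qed

\end{document}
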